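# Kernel Combination versus Classifier Combination: Near-Optimal Online Mistake Bounds for Every Pool of Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** An online learner with a pool of $m$ kernels can either learn a combination of the kernels or take a vote among kernel classifiers. The standard mistake bounds for both approaches are worst-case over pools. They do not tell us how many mistakes a given pool requires, or whether voting is the more powerful approach. We answer both questions up to logarithmic factors, for bounded kernels, a known margin $\gamma$, and the best convex combination of the kernels as the competitor.

Let $V\le1/\gamma^2$ be the largest number of instances that one combination of the kernels shatters with margin $\gamma$. No deterministic learner can guarantee fewer than $V$ mistakes. We give a deterministic algorithm that predicts with a single kernel classifier and makes $O((V+1)k\ln^2(2k/\gamma))$ mistakes, plus a constant multiple of the hinge loss, where $k=\lceil1+\ln m\rceil$. On separable sequences, voting can therefore improve the optimal guarantee by a factor of at most about $\ln m$. We then construct pools on which a vote gains this factor, up to powers of $\ln(1/\gamma)$, over every deterministic kernel combination learner. Our algorithm uses exact integrals of log-concave functions, and we do not bound its running time.

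**Keywords** Online Learning · Multiple Kernels · Mistake Bounds · Majority Vote · Cutting Planes · Fat-Shattering Dimension

## 1 Introduction

There are two established ways to use several kernels in online classification. Online Multiple Kernel Learning (MKL) maintains a convex combination of the kernels and one classifier for the combined kernel (Jie et al. 2010). Online Multiple Kernel Classification (OMKC), introduced by Hoi et al. (2013), maintains many kernel classifiers and predicts by a weighted vote of their signs. Hoi et al. found the vote more accurate on most of their datasets. They identified the joint learning of the classifiers and their weights as the central difficulty, although their mistake bounds compare only with the best single kernel.

Suppose that some combination of $m$ kernels separates the data with margin $\gamma$. The standard online MKL guarantee is then $O(\gamma^{-2}\ln m)$ mistakes, whatever the kernels are. For a particular pool this can be far from optimal, since the kernels may be redundant, local or of low rank. This leaves two questions. How many mistakes does a given pool require? Can a kernel combination achieve that number, or is a vote necessary?

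We study these questions for kernels with $\kappa_i(x,x)\le1$ and a known $\gamma$, and obtain two results.

- **A near-optimal algorithm for every pool (Theorem 1).** Up to a factor of $\ln m$ and further logarithms, the optimal mistake bound is the batch shattering dimension of the hardest single combination of the kernels. One deterministic kernel combination algorithm attains this for all pools. It needs to know neither that dimension nor the instance space, and it tolerates noise at a constant multiple of the hinge loss.
- **The remaining factor is a real advantage of voting (Theorem 2).** There are pools on which a majority vote guarantees $\tilde O(1/\gamma)$ mistakes, while every deterministic kernel combination learner can be forced to make $\tilde\Omega(\gamma^{-1}\ln m)$. Here the tildes hide powers of $\ln(1/\gamma)$, and $\ln m$ can be as large as about $\gamma^{-1/3}$.

Section 2 discusses earlier work. Section 3 presents the algorithm and its mistake bound, and Section 4 compares it with voting. Section 5 lists limitations and open problems, and Section 6 concludes.

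## 2 Related Work

We review the relevant results on online learning and on kernel learning in turn.

### 2.1 Online Learning

Optimal mistake and regret bounds for unrestricted learners are described by tree-based dimensions (Littlestone 1988; Rakhlin et al. 2015). The corresponding algorithms need the whole instance space and generally predict outside the hypothesis class. Predicting inside the class can be much more costly (Angluin 1990), whereas small majority votes suffice (Hanneke et al. 2021).

For linear classifiers in finite dimension, cutting-plane methods give learners that predict inside the class (Maass and Turán 1994). The basic tool is the center of gravity (Grünbaum 1960; Bertsimas and Vempala 2004; Gilad-Bachrach et al. 2004). Their bounds grow with the ambient dimension, which is infinite for many kernels. Srebro and Sridharan (2012) bounded the oracle complexity of convex optimization from below by the fat-shattering dimension. Guzmán (2015) asked for optimal rates when the feasible set and the gradients have unrelated geometries. Theorem 1 gives an upper bound in terms of fat-shattering for margin feasibility over a group-$\ell_1$ ball, with an arbitrary set of bounded constraints.

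### 2.2 Kernel Learning

MKL was formulated by Lanckriet et al. (2004). Batch guarantees include those of Srebro and Ben-David (2006) and Cortes et al. (2010), and the spectral bounds of Kloft and Blanchard (2011). Group-norm regularization gives the online bound $O(\gamma^{-2}\ln m)$ (Jie et al. 2010; Kakade et al. 2012). Hoi et al. (2013) and Foster et al. (2017) compete with the best single kernel. Kernel combination and classifier combination were compared in the batch setting by Lee et al. (2007) and Cortes et al. (2011).

For one kernel, the second-order Perceptron adapts to the spectrum of the data (Cesa-Bianchi et al. 2005). The Projectron (Orabona et al. 2008) stores an example only if it is far from the span of those already stored, and our pivots play a similar role. Mendelson and Schechtman (2004) related shattering by linear functionals to convex geometry. Applying a single-kernel method to the average of the pool can lose a factor of $\sqrt m$ in the margin. To our knowledge, no earlier online MKL algorithm is near-optimal for every pool.

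## 3 Proposed Framework for Online Kernel Combination

We first define the complexity of a pool, and then give an algorithm that adapts to it.

### 3.1 Problem Setting and the Dimension of a Pool

At trial $t$ the learner receives $x_t\in\mathcal X$, predicts $\hat y_t$, and receives $y_t\in\{-1,+1\}$. As in Hoi et al. (2013), a mistake occurs when $y_t\hat y_t\le0$.

The pool consists of kernels $\kappa_1,\dots,\kappa_m$ with $\kappa_i(x,x)\le1$. For $\theta$ in the probability simplex $\Delta$, let $K(\theta)=\sum_i\theta_i\kappa_i$. For a tuple $f=(f_1,\dots,f_m)$ with $f_i\in\mathcal H_{\kappa_i}$, and for any $\theta\in\mathbb R_+^m$, define
$$f(x)=\sum_if_i(x),\qquad \|f\|_\theta^2=\sum_i\frac{\|f_i\|^2}{\theta_i},\qquad \mathcal F=\Big\{f:\sum_i\|f_i\|\le1\Big\},$$
with $0/0=0$. The function $\|f\|^2_\theta$ is jointly convex in $(f,\theta)$ and nonincreasing in $\theta$. The norm of a function in $\mathcal H_{K(\theta)}$ is the least $\|f\|_\theta$ over the tuples that represent it (Aronszajn 1950). Hence $\mathcal F$ represents the union of the unit balls of all the spaces $\mathcal H_{K(\theta)}$, $\theta\in\Delta$.

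Fix $\gamma\in(0,1]$. The hinge loss of $f$ is
$$L_\gamma(f)=\sum_{t=1}^T\big(1-y_tf(x_t)/\gamma\big)_+ .$$
A sequence is *separable* if $L_\gamma(f)=0$ for some $f\in\mathcal F$.

**Definition 1** The kernel $K(\theta)$ *shatters* $x_1,\dots,x_d$ if, for every $\epsilon\in\{\pm1\}^d$, some $g$ in the unit ball of $\mathcal H_{K(\theta)}$ satisfies $\epsilon_jg(x_j)\ge\gamma$ for all $j$. For $X\subseteq\mathcal X$, let $V_\gamma(X)$ be the largest number of points of $X$ shattered by a single $K(\theta)$, $\theta\in\Delta$.

**Definition 2** A *kernel combination learner* is a deterministic algorithm that chooses $\theta_t\in\Delta$ and $g_t\in\mathcal H_{K(\theta_t)}$, of any norm, before seeing $x_t$. It predicts $\mathrm{sign}(g_t(x_t))$.

Let $M_{\rm comb}$ be the best worst-case number of mistakes of such a learner on separable sequences. Let $M_{\rm any}$ be the same quantity for arbitrary deterministic learners, including votes. An adversary can present a shattered set and contradict every prediction, so
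$$V_\gamma(\mathcal X)\le M_{\rm any}\le M_{\rm comb}.\tag{1}$$
Random labels on that set also force $V_\gamma(\mathcal X)/2$ expected mistakes from a randomized learner.

The dimension is never larger than the Perceptron bound, and it can be much smaller.

**Proposition 1** *We always have $V_\gamma(\mathcal X)\le1/\gamma^2$. If every $\kappa_i$ has rank at most $\rho$ and $\sum_i\kappa_i(x,x)\le s$ for all $x$, then $V_\gamma(\mathcal X)\le\sqrt{8\rho s}/\gamma$.*

*Proof* Let $K$ be the Gram matrix of $V\ge1$ points shattered by $K(\theta)$. The values of the unit ball on these points form an ellipsoid. By shattering, its support function is at least $\gamma\|\cdot\|_1$, so it contains $[-\gamma,\gamma]^V$. Thus $\gamma^2\epsilon^\top K^{-1}\epsilon\le1$ for all sign vectors $\epsilon$, and averaging gives $\mathrm{tr}\,K^{-1}\le1/\gamma^2$.

Suppose that $K=K_1+K_2$ with $K_1,K_2\succeq0$ and $\mathrm{rank}\,K_1=j$. The $V-j$ smallest eigenvalues of $K$ sum to at most $\mathrm{tr}\,K_2$. The Cauchy–Schwarz inequality then gives
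$$V\le j+\sqrt{\mathrm{tr}\,K_2}/\gamma .$$
For the first claim take $K_1=0$. For the second, let $K_1$ be the contribution of the $\min(m,\lfloor V/(2\rho)\rfloor)$ kernels of largest weight. Then $j\le V/2$. All other weights are at most $2\rho/V$, so $\mathrm{tr}\,K_2\le2\rho s$. ∎

### 3.2 The Proposed Algorithm

The algorithm combines entropic regularization of the kernel weights with a center-of-gravity step. It integrates over the values of the classifier on a few selected examples, called *pivots*, and optimizes over everything else.

Put $k=\lceil1+\ln m\rceil$. On the convex set
$$\mathcal D=\{\omega=(f,\theta):\theta\in\Delta,\ \|f_i\|\le\theta_i\text{ for all }i\},$$
whose projection on $f$ is $\mathcal F$, define
$$R(\omega)=\|f\|_\theta^2+\sum_i\theta_i\ln(m\theta_i)\in[0,k].$$

For an example $z=(x,y)$ write $z(f)=yf(x)$, so that $|z(f)|\le1$ on $\mathcal F$. The algorithm runs in phases, each with a parameter $\Lambda$. A *state* consists of a list $S$ of misclassified examples and a sublist $H=(z_1,\dots,z_n)$ of pivots. Write $Hf=(z_1(f),\dots,z_n(f))$, and define
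$$G_S(\omega)=\Lambda R(\omega)+\frac{12}{\gamma}\sum_{z\in S}\Big(\frac\gamma2-z(f)\Big)_+,\tag{2}$$
$$F(u)=\min\{G_S(\omega):\omega\in\mathcal D,\ Hf=u\},\tag{3}$$
$$W=2^{-n}\int_{[-1,1]^n}e^{-F(u)}\,du,\qquad \Phi(S,H)=-\ln W.\tag{4}$$
An empty minimum is $+\infty$. For $n=0$, the integral means evaluation at the single point of $\mathbb R^0$.

Let $\omega(u)=(f(u),\theta(u))$ be the minimizer in (3), and let $\mu$ be the distribution with density proportional to $e^{-F}$. The *center* of the state is
$$(\bar f,\bar\theta)=\mathrm E_{u\sim\mu}\,\omega(u).\tag{5}$$
The Appendix verifies that these objects are well defined. The center lies in $\mathcal D$, so $\bar f$ is a classifier of norm at most one for $K(\bar\theta)$.

---
**Algorithm 1** Online Kernel Combination with Pivots

1. INPUT: kernels $\kappa_1,\dots,\kappa_m$ and margin $\gamma\in(0,1]$
2. **Initialization**: $\Lambda=1$, $S=H=\emptyset$
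3. **for** $t=1,2,\dots$ **do**
4. &emsp;Compute the center $(\bar f,\bar\theta)$ of $(S,H)$
5. &emsp;Receive $x_t$, predict $\mathrm{sign}(\bar f(x_t))$, and receive $y_t$
6. &emsp;**if** $y_t\bar f(x_t)\le0$ **then**
7. &emsp;&emsp;Let $S^+$ be $S$ with $(x_t,y_t)$ appended
8. &emsp;&emsp;If $\Phi(S^+,H)-\Phi(S,H)<1/8$, append $(x_t,y_t)$ to $H$
9. &emsp;&emsp;Set $S=S^+$
10. &emsp;&emsp;If $|S|=52k\Lambda$, double $\Lambda$ and set $S=H=\emptyset$
11. &emsp;**end if**
12. **end for**

---

**Theorem 1** *Assume $\kappa_i(x,x)\le1$ for all $i$ and $x$. For any sequence of $T$ examples, let $V=V_\gamma(\{x_1,\dots,x_T\})$. The number of mistakes $M$ of Algorithm 1 satisfies*
$$M\le1224\inf_{f\in\mathcal F}L_\gamma(f)+C\,(V+1)\,k\,\ln^2\frac{2k}{\gamma},$$
*where $C$ is an absolute constant. In particular, every such pool satisfies*
$$V_\gamma(\mathcal X)\le M_{\rm any}\le M_{\rm comb}\le C\,(V_\gamma(\mathcal X)+1)\,k\,\ln^2\frac{2k}{\gamma}.\tag{6}$$

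The proof is in the Appendix. Every mistake either raises $\Phi$ by $1/8$ or creates a pivot, and a new pivot is far from the span of the earlier ones under a kernel close to $K(\bar\theta)$. The difficulty is that this kernel keeps changing. We show that, while $\Phi$ grows by at most $\Lambda$, one fixed combination dominates all these kernels up to a logarithmic factor. Too many pivots in such a period would produce more than $V$ points shattered by that combination.

By Proposition 1, the complexity term exceeds the standard $\gamma^{-2}\ln m$ by at most the squared logarithm. For pools with constant $\rho$ and $s$, the dependence on the margin improves from $1/\gamma^2$ to $1/\gamma$. The case $\rho=s=1$ is the $\ell_1/\ell_2$ geometry in the question of Guzmán (2015), and we claim no priority for that special case.

## 4 Classifier Combination versus Kernel Combination

### 4.1 A Pool That Favors Voting

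Inequality (6) leaves room for a vote to gain a factor of about $\ln m$. One might expect convexity of $\mathcal F$ to rule this out. In finite dimension, the center of gravity of the version space reduces its volume as fast as a majority vote does, up to a constant. The next theorem shows that the gain is nevertheless possible.

**Theorem 2** *Let $q\ge3$ be a prime, let $1\le p\le q$ be an integer, and put $h=q^3$ and $\gamma=1/h$. There is a pool of $m=h^p$ rank-one kernels on a finite set, with $\kappa_j(x,x)\le1$, such that:*

*(a) every kernel combination learner makes at least $p(h-1)$ mistakes on some separable sequence;*

*(b) a deterministic majority vote of classifiers from $\mathcal F$ makes $O(h\ln^2h)$ mistakes on every separable sequence.*

The kernels correspond to the leaves of a tree, and each internal node carries $h$ instances. Leaves below the node act on these instances through a centered identity matrix, which forces mistakes. All other leaves act through a low-rank approximation of that matrix, which keeps $\mathcal F$ small. The approximation comes from the polynomial construction of incoherent vectors (DeVore 2007).

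*Proof* **The pool.** Let $A$ be the set of the $h$ polynomials of degree at most two over $\mathbb F_q$. We call them digits. For $i,a\in A$ define
$$P_{ia}=\frac1h-I(i=a),\qquad Q_{ia}=\frac{1-|\{x\in\mathbb F_q:i(x)=a(x)\}|}{q},\qquad D=P-Q.$$
Exactly $q^2$ polynomials take a given value at a given point, so every column of $Q$ sums to zero. The same holds for $P$. Distinct polynomials agree in at most two points, so $|D_{ia}|\le2/q$ for all $i,a$.

Consider the tree whose nodes are the strings over $A$ of length at most $p$. The instances are the triples $(\nu,i,s)$, where $\nu$ is an internal node, $i\in A$ and $s=\pm1$. For a leaf $j\in A^p$ and a node $\nu$ of length $l-1$, set
$$\phi_j(\nu,i,s)=\begin{cases}sP_{i,j_l}&\text{if }\nu\text{ is a prefix of }j,\\ sQ_{i,j_l}&\text{otherwise.}\end{cases}$$
Then $|\phi_j|\le1$. Let $\kappa_j(x,x')=\phi_j(x)\phi_j(x')$. The functions in $\mathcal F$ are the sums $\sum_jw_j\phi_j$ with $\|w\|_1\le1$.

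**Part (a).** The adversary keeps a current node $\nu$, initially the root, and a set of live digits, initially $A$. The learner's function $g_t$ lies in the span of the $\phi_j$, so $\sum_ig_t(\nu,i,+1)=0$. Hence $g_t(\nu,i,+1)\le0$ for some $i$.

The adversary presents $(\nu,i,s)$ with label $s$, which is a mistake for either choice of $s$. It removes $i$ from the live set if it is there. When one live digit $a$ remains, it moves to $\nu a$ and resets the live set. Each level takes at least $h-1$ trials, so the adversary can continue for $p(h-1)$ trials.

Now take a leaf $j$ that extends the final node, through a live digit if that node is internal. For every presented instance $(\nu,i,s)$, the leaf $j$ lies below $\nu$ but not below $\nu i$. Thus $s\phi_j(\nu,i,s)=1/h=\gamma$, and the sequence is separable.

**Part (b).** We give each $f=\sum_jw_j\phi_j\in\mathcal F$ a record of $O(h\ln^2h)$ bits that determines all its values with error less than $\gamma/2$.

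For a node $\nu$, let $w(\nu)$ and $|w|(\nu)$ be the sums of $w_j$ and of $|w_j|$ over the leaves below $\nu$. Define vectors in $\mathbb R^A$ by
$$w^{(l)}_a=\sum_{j:\,j_l=a}w_j,\qquad w^\nu_a=w(\nu a).$$
For $\nu$ of length $l-1$ we have
$$s\,f(\nu,i,s)=(Qw^{(l)})_i+(Dw^\nu)_i.\tag{7}$$
The *sketch* of $c\in\mathbb R^A$ consists of the $q^2$ numbers $\beta_{x,y}=\sum_{a:\,a(x)=y}c_a$. It determines both $\sum_ac_a$ and $Qc$, because
$$\sum_ac_a=\sum_y\beta_{0,y},\qquad (Qc)_i=\frac1q\sum_y\beta_{0,y}-\frac1q\sum_x\beta_{x,i(x)}.\tag{8}$$

Call $\nu$ *active* if $|w|(\nu)>1/(8q^2)$. The active nodes form a subtree with at most $8q^2(p+1)\le16h$ nodes. Call an inactive child of an active node a *frontier* node. No frontier node lies below another, so $\sum_b|w(b)|\le1$ over the frontier nodes $b$. For an active internal node $\nu$, let $\tau_\nu$ be the sum of $|w(b)|$ over its frontier children.

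The record has four items, with real numbers stored to accuracy $h^{-3}$:

1. the sketches of $w^{(1)},\dots,w^{(p)}$;
2. the active subtree with its values $w(\nu)$, and the at most $4h$ frontier nodes with $|w(b)|>1/(4h)$ together with their values;
3. the sketch of $w^\nu$ for each of the at most $q$ active internal nodes with $\tau_\nu>1/q$;
4. a sparse approximation $\tilde w$ of $w$ on the frontier.

We obtain item 4 by Maurey's sampling argument (Pisier 1981). Make $N$ independent draws. Each yields $\mathrm{sign}(w(b))e_b$ with probability $|w(b)|$, for each frontier node $b$, and yields zero otherwise. Let $\tilde w$ be their average.

Fix an active internal $\nu$ with $\tau_\nu\le1/q$, and fix $i\in A$. The sum $\sum_aD_{ia}\tilde w(\nu a)$ over the frontier children is an average of independent terms. Each term is bounded by $2/q$ and has second moment at most $4\tau_\nu/q^2\le4/h$. By Bernstein's inequality, the sum deviates from its mean by more than $1/(4h)$ with probability at most $2e^{-N/(144h)}$. There are at most $16h^2$ pairs $(\nu,i)$. With $N=\lceil144h\ln(64h^2)\rceil$, some outcome has no such deviation, and we record its draws.

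An active or frontier node other than the root is specified by its active parent and one digit, which takes $O(\ln h)$ bits. Items 1–3 have $O(h)$ entries and item 4 has $O(h\ln h)$ entries. The record therefore has $O(h\ln^2h)$ bits.

Item 1 and (8) give the first term of (7). Apart from rounding, we recover the second term within $1/(4h)$ as follows.

- If $\nu$ is inactive, use zero. The error is at most $(2/q)/(8q^2)=1/(4h)$.
- If $\nu$ is active and $\tau_\nu\le1/q$, use item 2 for its active children and item 4 for its frontier children.
- If $\nu$ is active and $\tau_\nu>1/q$, write $(Dw^\nu)_i=\frac1h\sum_aw^\nu_a-(Qw^\nu)_i-w(\nu i)$. Item 3 gives the first two terms. The last is either recorded in item 2 or at most $1/(4h)$ in absolute value.

Rounding adds at most $(h+6)h^{-3}<1/(4h)$. The total error is thus less than $\gamma/2$, so two functions with the same record differ by less than $\gamma$ everywhere.

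Choose one member of $\mathcal F$ for each record that occurs. On any separable sequence, one of these representatives classifies every example correctly. Predict by the majority of the representatives that have not yet erred, as in the Halving algorithm (Littlestone 1988). Each mistake removes at least half of them, so there are $O(h\ln^2h)$ mistakes. ∎

The free choice of $s$ in part (a) also defeats learners that add a bias term or that break ties toward a fixed label.

### 4.2 Summary of the Comparison

Together, the two theorems determine the largest possible advantage of voting.

**Corollary 1** *Let $\Gamma(m,\gamma)$ be the supremum of $M_{\rm comb}/(M_{\rm any}+1)$ over all pools of $m$ kernels with $\kappa_i(x,x)\le1$. Then $\Gamma(m,\gamma)=O(k\ln^2(2k/\gamma))$ for all $m$ and $\gamma$. For $\gamma=q^{-3}$ and $m=\gamma^{-p}$, with $q\ge3$ prime and $1\le p\le q$, there are absolute constants $c,C>0$ such that*
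$$\frac{c\ln m}{\ln^3(1/\gamma)}\le\Gamma(m,\gamma)\le C\ln m\,\ln^2(1/\gamma).$$

*Proof* The upper bounds follow from (6), since $\ln(2k)=O(\ln(1/\gamma))$ in the stated range. The lower bound follows from Theorem 2, since $\ln m=p\ln h$. ∎

Table 1 collects the results. The case $p=q$ gives a polynomial gap for a convex class: a vote makes $\tilde O(h)$ mistakes, and every kernel combination learner needs $\Omega(h^{4/3})$.

**Table 1:** Optimal mistake bounds on separable sequences. Here $V=V_\gamma(\mathcal X)$, and tildes hide powers of $\ln(2k/\gamma)$.

| Pool | Any deterministic learner | Kernel combination learner |
|---|---|---|
| Arbitrary | at least $V$ | $\tilde O((V+1)k)$ |
| Theorem 2 | $\tilde O(\gamma^{-1})$ | $\tilde\Theta(\gamma^{-1}\ln m)$ |
| Theorem 2, $p=q$ | $\tilde O(\gamma^{-1})$ | $\tilde\Theta(\gamma^{-4/3})$ |

## 5 Discussions and Future Directions

Several limitations of these results suggest further work.

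First, we count mistakes and not computation. Each trial needs a mean and a ratio of normalizing constants for log-concave densities, in dimension at most the number of mistakes. Random-walk methods (Lovász and Vempala 2007) are the natural tool, but we have not analyzed the effect of their errors.

Second, Theorem 2 gives a separation only when $m$ is superpolynomial in $1/\gamma$. For pools of polynomial size, Theorem 1 shows that the advantage of voting is at most polylogarithmic. The separation therefore does not explain the experiments of Hoi et al. (2013), which used 16 kernels. It also does not cover learners that sample a classifier hidden from the adversary.

Third, our constants are large, and the hinge loss enters with a coefficient greater than one. A regret bound that is near-optimal for every pool would be a useful complement.

Finally, we do not know whether $4/3$ is the largest possible exponent in the gap between $M_{\rm any}$ and $M_{\rm comb}$ when the size of the pool is unrestricted.

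## 6 Conclusions

For every pool of bounded kernels and a known margin, the optimal online mistake bound is the shattering dimension of the hardest kernel combination, up to a factor of $\ln m$ and further logarithms. A deterministic algorithm attains this while predicting with one kernel classifier. A vote of kernel classifiers can improve on every deterministic kernel combination learner by a factor of about $\ln m$, and by essentially no more.

## Appendix A: Proof of Theorem 1

We use three standard results.

- **Prékopa–Leindler inequality.** If measurable $a,b,c\ge0$ on $\mathbb R^n$ satisfy $c(\frac{u+u'}2)^2\ge a(u)b(u')$ for all $u,u'$, then $(\int c)^2\ge\int a\int b$.
- **Prékopa's theorem.** Marginals of log-concave functions are log-concave. For this and the previous result, see Prékopa (1973).
- **Sauer's lemma** (Sauer 1972). A subset of $\{\pm1\}^d$ with more than $\sum_{i\le V}\binom di$ elements realizes all patterns on some $V+1$ coordinates.

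Square roots, squares, maxima and inequalities of vectors are taken coordinatewise. For $\omega,\omega'\in\mathcal D$, put
$$J(\omega,\omega')=\tfrac12R(\omega)+\tfrac12R(\omega')-R\big(\tfrac{\omega+\omega'}2\big).$$
The loss term in (2) is convex, so
$$G_S\big(\tfrac{\omega+\omega'}2\big)\le\tfrac12G_S(\omega)+\tfrac12G_S(\omega')-\Lambda J(\omega,\omega').\tag{9}$$

**Lemma 1** *We have $\|\sqrt\theta-\sqrt{\theta'}\|_2^2\le4J(\omega,\omega')$ and $\|f-f'\|^2_{\theta+\theta'}\le8J(\omega,\omega')$.*

*Proof* Fix a coordinate, drop its index, and assume $\theta+\theta'>0$. Write $f=\theta a$ and $f'=\theta'a'$ with $\|a\|,\|a'\|\le1$. Set
$$\alpha=\frac{(\theta-\theta')^2}{\theta+\theta'},\qquad \beta=\frac{\theta\theta'}{\theta+\theta'}\|a-a'\|^2 .$$
The term $\|f\|^2/\theta$ contributes exactly $\beta/2$ to $J$. The entropy contributes at least $\alpha/4$, because $(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2$ on $[-1,1]$. Since $(\sqrt\theta-\sqrt{\theta'})^2\le\alpha$, summing over coordinates gives the first claim.

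For the second claim, use the identity
$$f-f'=(\theta-\theta')\frac{\theta a+\theta'a'}{\theta+\theta'}+\frac{2\theta\theta'}{\theta+\theta'}(a-a').$$
Together with $4\theta\theta'\le(\theta+\theta')^2$, it gives $\|f-f'\|^2/(\theta+\theta')\le2\alpha+2\beta\le8(\alpha/4+\beta/2)$. ∎

Each minimization below involves finitely many instances. Projecting $f_i$ onto the span of the corresponding functions $\kappa_i(x,\cdot)$ preserves its values there and does not increase its norm. We are thus minimizing a continuous function over a compact convex set. When that set is nonempty, a minimizer exists, and it is unique by (9) and Lemma 1. It is measurable in $u$, since its graph is a Borel set. Positivity of $W$ follows by induction on the number of pivots, from Lemmas 3 and 4.

Lemmas 2–5 concern a single phase. The first says that the kernel weights move only when the potential grows. Its proof uses the Prékopa–Leindler inequality in the manner of Maurey (1991) and Bobkov and Ledoux (2000).

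**Lemma 2** *Let $(S,H)$ and $(S',H')$ be states in which $S'$ extends $S$ and $H'$ extends $H$. Then*
$$\big\|\sqrt{\bar\theta}-\sqrt{\bar\theta'}\big\|_2^2\le\frac{2(\Phi'-\Phi)}{\Lambda}.$$
*In particular, $\Phi$ never decreases during a phase.*

*Proof* For $\rho\in(0,\infty)^m$, let $A(\theta)=\sum_i(1-\rho_i)\theta_i$ and $B(\theta')=\sum_i(1-1/\rho_i)\theta'_i$. Then
$$\sup_\rho\,[A(\theta)+B(\theta')]=\|\sqrt\theta-\sqrt{\theta'}\|_2^2.\tag{10}$$
Fix $\rho$. Write the argument of $F'$ as $(u',s)$, with $u'\in\mathbb R^n$ and $s\in[-1,1]^{n'-n}$. We have $G_{S'}\ge G_S$, and the midpoint of $\omega(u)$ and $\omega'(u',s)$ is feasible in (3) at $(u+u')/2$. Wherever $F(u)$ and $F'(u',s)$ are finite, (9), (10) and Lemma 1 therefore give
$$2F\big(\tfrac{u+u'}2\big)\le\Big[F(u)-\tfrac\Lambda2A(\theta(u))\Big]+\Big[F'(u',s)-\tfrac\Lambda2B(\theta'(u',s))\Big].$$
Apply the Prékopa–Leindler inequality for each fixed $s$, and average uniformly over $s$. This yields
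$$W^2\ge W\,\mathrm E_\mu e^{\Lambda A/2}\cdot W'\,\mathrm E_{\mu'}e^{\Lambda B/2}.$$
By Jensen's inequality, $\Phi'-\Phi\ge\frac\Lambda2[A(\bar\theta)+B(\bar\theta')]$. Now take the supremum over $\rho$. ∎

The next lemma shows that a new pivot is far from the span of the earlier ones.

**Lemma 3** *Suppose that $z$ is made a pivot in the state $(S,H)$, whose center is $(\bar f,\bar\theta)$. Then there are $v\in\mathcal F$ and $\xi\in\mathbb R^m_+$ such that*
$$Hv=0,\qquad z(v)\ge\frac\gamma8,\qquad \|\xi\|_1\le\frac1\Lambda,\qquad \|v\|^2_{\bar\theta+\xi}\le\frac{336}{\Lambda}.$$

*Proof* Let $F_\zeta(u)$ be the minimum (3) with the extra constraint $z(f)\le\zeta$. It is jointly convex in $(u,\zeta)$. Hence $g(\zeta)=\mathrm E_\mu e^{F-F_\zeta}$ is log-concave by Prékopa's theorem, and it is nondecreasing. Put $Y=z(f(u))$. Then $g(\zeta)\ge\mu(Y\le\zeta)$, and $\mathrm E\,Y=z(\bar f)\le0$.

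We first show that $g(0)\ge1/4$, which is an inequality of Grünbaum's type. Let $a=\mathrm E\,Y_+$. If $a=0$, then $g(0)=1$. Otherwise $g(2a)\ge1/2$ by Markov's inequality. If we had $g(0)<1/4$, log-concavity would give $g(-t)\le\frac14\,2^{-t/(2a)}$ for $t\ge0$. This would imply
$$a\le\mathrm E\,Y_-\le\int_0^\infty g(-t)\,dt\le\frac a{2\ln2}<a,$$
a contradiction.

Let $F^-=F_0$, and let $F^+$ be (3) for the state $(S^+,H)$. Both are at least $F$. The pivot test gives $\mathrm E_\mu e^{F-F^+}>e^{-1/8}>7/8$. Therefore
$$\mathrm E_\mu\min\big(e^{F-F^+},e^{F-F^-}\big)\ge\tfrac78+\tfrac14-1=\tfrac18 .$$
It follows that $\Omega=\{u:\max(F^+(u),F^-(u))\le F(u)+3<\infty\}$ has $\mu(\Omega)\ge\frac18-e^{-3}>\frac1{14}$.

For $u\in\Omega$, let $\omega^\pm=(f^\pm,\theta^\pm)$ be the minimizers that define $F^\pm(u)$. Then $F(u)\le G_S(\omega^\pm)\le F(u)+3$. In particular, the loss term of $z$ at $f^+$ is at most 3, so $z(f^+)\ge\gamma/4$. We also have $z(f^-)\le0$ and $Hf^+=Hf^-=u$.

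The midpoint of any two of $\omega(u),\omega^+,\omega^-$ is feasible in (3). By (9), $\Lambda J(\omega^+,\omega^-)\le3$ and $\Lambda J(\omega(u),\omega^\pm)\le3/2$. Lemma 1 now gives
$$\|f^+-f^-\|^2_{\theta^++\theta^-}\le\frac{24}\Lambda,\qquad \big\|\sqrt{\theta^\pm}-\sqrt{\theta(u)}\big\|_2^2\le\frac6\Lambda .$$
Since $\theta^\pm\le2\theta(u)+2(\sqrt{\theta^\pm}-\sqrt{\theta(u)})^2$, we obtain $\theta^++\theta^-\le4\theta(u)+\eta(u)$, where $\eta(u)\ge0$ and $\|\eta(u)\|_1\le24/\Lambda$.

Set $v=\frac12\mathrm E[f^+-f^-\mid\Omega]$ and $\xi=\frac1{56}\mathrm E[\eta\mid\Omega]$. Then $v\in\mathcal F$, and the first three claims hold. Moreover $\mathrm E[\theta(u)\mid\Omega]\le14\bar\theta$, so $\mathrm E[\theta^++\theta^-\mid\Omega]\le56(\bar\theta+\xi)$. Joint convexity gives $\|2v\|^2_{56(\bar\theta+\xi)}\le24/\Lambda$, which is the last claim. ∎

Fix $f^*\in\mathcal F$, and let $L_S=\sum_{z\in S}(1-z(f^*)/\gamma)_+$.

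**Lemma 4** *A state of the algorithm with $n$ pivots satisfies*
$$\Phi\le k\Lambda+12L_S+n\ln(32n/\gamma^2),$$
*where the last term is zero for $n=0$.*

*Proof* Let $v_1,\dots,v_n$ be the vectors that Lemma 3 supplies for the pivots. The matrix with columns $Hv_j$ is triangular, with diagonal entries at least $\gamma/8$. The convex set $H\mathcal F$ contains all the points $\pm Hv_j$, so its volume is at least $(2^n/n!)(\gamma/8)^n$.

Every $f$ in $\mathcal F'=f^*+\frac\gamma4(\mathcal F-f^*)\subseteq\mathcal F$ satisfies $z(f)\ge z(f^*)-\gamma/2$ for all examples $z$. Hence $F\le k\Lambda+12L_S$ on $H\mathcal F'$. This set has volume $(\gamma/4)^n\,\mathrm{vol}(H\mathcal F)$, and so
$$W\ge e^{-k\Lambda-12L_S}\big(\gamma^2/(32n)\big)^n.\qquad∎$$

Put $d=2V+2$ and $r=\lceil d\log_2(2/\gamma)\rceil$. Call $\Lambda$ *large* if
$$\Lambda\ge2^{21}d\log_2^2(2r)\qquad\text{and}\qquad\Lambda\ge2r\ln(1664\,k\Lambda/\gamma^2).\tag{11}$$

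**Lemma 5** *Let $\Lambda$ be large. Take any $r$ consecutive pivots of a phase, and let $\Phi_0\le\dots\le\Phi_{r-1}$ be the potentials of the states in which they were found. Then $\Phi_{r-1}-\Phi_0>\Lambda$.*

*Proof* Suppose that $\Phi_{r-1}-\Phi_0\le\Lambda$. Let $\bar\theta_j$, $v_j$ and $\xi_j$ be the objects of Lemma 3 for these pivots, and put $b_j=\sqrt{\bar\theta_j}$.

*Step 1: one kernel serves all $r$ pivots.* We use the dyadic argument of Rademacher and Menshov. For each integer $0\le e<\lceil\log_2r\rceil$, define $c_e\in\mathbb R_+^m$ by
$$c_e^2=\sum_{a\ge0:\ (a+1)2^e\le r-1}\big(b_{(a+1)2^e}-b_{a2^e}\big)^2 .$$
The bounds of Lemma 2 telescope, so $\|c_e\|_2^2\le2$. The binary expansion of $j$ shows that $b_j\le b_0+\sum_ec_e$. Since $r\le\Lambda$,
$$\Big\|\max_j\bar\theta_j+\sum_j\xi_j\Big\|_1\le\big(1+\sqrt2\lceil\log_2r\rceil\big)^2+1\le8\log_2^2(2r).$$
Let $\pi\in\Delta$ be the vector on the left, normalized to have sum one. Lemma 3 and (11) give
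$$\|v_j\|^2_\pi\le\frac{2688\log_2^2(2r)}{\Lambda}\le\frac1{512\,d}.$$

*Step 2: many pivots are far from the span of all the others.* Let $\psi_j\in\mathcal H_{K(\pi)}$ be the feature vector of the instance of pivot $j$, so that $\|\psi_j\|\le1$. The function $v_j$ vanishes on the earlier pivots and has absolute value at least $\gamma/8$ on pivot $j$. Thus the distance of $\psi_j$ from the span of its predecessors is at least
$$(\gamma/8)\sqrt{512d}=2\sigma,\qquad\text{where }\sigma=\gamma\sqrt{2d}.$$
The Gram determinant of the $\psi_j$ is therefore at least $(2\sigma)^{2r}$.

Repeatedly delete any vector whose distance from the span of the other remaining vectors is less than $\sigma$. Each deletion multiplies the determinant by more than $\sigma^{-2}$. If $s$ vectors remain at the end, Hadamard's inequality gives $1\ge4^r\sigma^{2s}\ge4^r\gamma^{2s}$. Hence $r\le s\log_2(1/\gamma)$, and so $s\ge d$.

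*Step 3: shattering.* Keep $d$ of the remaining vectors. They have a biorthogonal system $g_1,\dots,g_d\in\mathcal H_{K(\pi)}$ with $\|g_j\|\le1/\sigma$. For uniformly random signs,
$$\mathrm E\Big\|\gamma\sum_j\epsilon_jg_j\Big\|^2\le\frac{\gamma^2d}{\sigma^2}=\frac12 .$$
At least $2^{d-1}$ sign patterns on these $d$ instances are therefore realized with margin $\gamma$ in the unit ball. Since $d=2V+2$, we have $2^{d-1}>\sum_{i\le V}\binom di$. By Sauer's lemma, $K(\pi)$ shatters $V+1$ of the observed instances. This contradicts the definition of $V$. ∎

*Proof of Theorem 1* Consider a state in a phase with large $\Lambda$. The potential starts at zero and never decreases. Splitting the $n$ pivots into consecutive groups of $r$ and applying Lemma 5 gives $n\le r(\Phi/\Lambda+1)$. We also have $n\le52k\Lambda$, so (11) yields
$$n\le n\ln(32n/\gamma^2)\le(\Phi+\Lambda)/2 .$$
Substituting this into Lemma 4 gives $\Phi\le3k\Lambda+24L_S$. Each mistake that is not a pivot raises $\Phi$ by at least $1/8$. Hence
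$$|S|\le8\Phi+n\le26k\Lambda+204L_S .$$
A completed phase has $|S|=52k\Lambda$. If its $\Lambda$ is large, it follows that $|S|\le408L_S$.

Let $\Lambda^*$ be the least power of two such that it and all larger powers of two are large. Since $V\le1/\gamma^2$ by Proposition 1, condition (11) gives
$$\Lambda^*=O\big((V+1)\ln^2(2k/\gamma)\big).$$
The phases with $\Lambda\le\Lambda^*$ contain at most $104k\Lambda^*$ mistakes in total. Different phases use disjoint trials, so the completed phases with $\Lambda>\Lambda^*$ contain at most $408L_\gamma(f^*)$ mistakes. An unfinished phase with $\Lambda>\Lambda^*$ contains at most twice as many mistakes as its predecessor, which is completed and has large $\Lambda$. It therefore contains at most $816L_\gamma(f^*)$. Altogether,
$$M\le1224\,L_\gamma(f^*)+104\,k\Lambda^* .$$
This holds for every $f^*\in\mathcal F$, which proves the mistake bound. Combining it with (1) gives (6). ∎

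## References

Angluin, D. (1990). Negative results for equivalence queries, *Machine Learning* **5**.

Aronszajn, N. (1950). Theory of reproducing kernels, *Trans. Amer. Math. Soc.* **68**.

Bertsimas, D. and Vempala, S. (2004). Solving convex programs by random walks, *J. ACM* **51**(4).

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities, *Geom. Funct. Anal.* **10**.

Cesa-Bianchi, N., Conconi, A. and Gentile, C. (2005). A second-order Perceptron algorithm, *SIAM J. Comput.* **34**(3).

Cortes, C., Mohri, M. and Rostamizadeh, A. (2010). Generalization bounds for learning kernels, *ICML*.

Cortes, C., Mohri, M. and Rostamizadeh, A. (2011). Ensembles of kernel predictors, *UAI*.

DeVore, R. A. (2007). Deterministic constructions of compressed sensing matrices, *J. Complexity* **23**.

Foster, D. J., Kale, S., Mohri, M. and Sridharan, K. (2017). Parameter-free online learning via model selection, *NIPS*.

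Gilad-Bachrach, R., Navot, A. and Tishby, N. (2004). Bayes and Tukey meet at the center point, *COLT*.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.* **10**.

Guzmán, C. (2015). Open problem: The oracle complexity of smooth convex optimization in nonstandard settings, *COLT*.

Hanneke, S., Livni, R. and Moran, S. (2021). Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games, *COLT*.

Hoi, S. C. H., Jin, R., Zhao, P. and Yang, T. (2013). Online multiple kernel classification, *Machine Learning* **90**(2).

Jie, L., Orabona, F., Fornoni, M., Caputo, B. and Cesa-Bianchi, N. (2010). OM-2: An online multi-class multi-kernel learning algorithm, *IEEE Online Learning for Computer Vision Workshop*.

Kakade, S. M., Shalev-Shwartz, S. and Tewari, A. (2012). Regularization techniques for learning with matrices, *JMLR* **13**.

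Kloft, M. and Blanchard, G. (2011). The local Rademacher complexity of $\ell_p$-norm multiple kernel learning, *NIPS*.

Lanckriet, G. R. G., Cristianini, N., Bartlett, P., El Ghaoui, L. and Jordan, M. I. (2004). Learning the kernel matrix with semidefinite programming, *JMLR* **5**.

Lee, W.-J., Verzakov, S. and Duin, R. P. W. (2007). Kernel combination versus classifier combination, *Multiple Classifier Systems*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, *Machine Learning* **2**.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms* **30**(3).

Maass, W. and Turán, G. (1994). How fast can a threshold gate learn?, *Computational Learning Theory and Natural Learning Systems*, MIT Press.

Maurey, B. (1991). Some deviation inequalities, *Geom. Funct. Anal.* **1**.

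Mendelson, S. and Schechtman, G. (2004). The shattering dimension of sets of linear functionals, *Ann. Probab.* **32**.

Orabona, F., Keshet, J. and Caputo, B. (2008). The Projectron: A bounded kernel-based Perceptron, *ICML*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Prékopa, A. (1973). On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* **34**.

Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Online learning via sequential complexities, *JMLR* **16**.

Sauer, N. (1972). On the density of families of sets, *J. Combin. Theory Ser. A* **13**.

Srebro, N. and Ben-David, S. (2006). Learning bounds for support vector machines with learned kernels, *COLT*.

Srebro, N. and Sridharan, K. (2012). On convex optimization, fat shattering and learning, manuscript.
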